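\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\title{the degree of the kendall kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the polynomial Kendall kernel on rankings of $d$ items is
universal exactly when its degree is at least $d-1$. This follows from
upper and lower bounds on its smallest eigenvalue that match up to a
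constant factor per item and also hold for the Mallows kernel. We further
determine the degree needed to fit a finite sample, in the worst case and,
for moderate degrees, for random rankings.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The universality problem}
A ranking of $d\geq2$ items is a word that contains each of the letters
$1,\ldots,d$ once. Denote the set of rankings by $\Rk$ and put
$N=\binom d2$. The \emph{comparison} $s_{ij}(\pi)$ equals $1$ if $i$
precedes $j$ in $\pi$, and $-1$ otherwise. The \emph{Kendall kernel}
\cite{JV15} and the \emph{polynomial Kendall kernel} of degree $p$
\cite{MRWJR} are
\[
\kappa(\pi,\sigma)=\frac1N\sum_{i<j}s_{ij}(\pi)s_{ij}(\sigma),
\qquad K_p=\Big(\frac{1+\kappa}{2}\Big)^p.
\]
A kernel on $\Rk$ is \emph{universal} if its reproducing kernel Hilbert
space contains every function, and \emph{characteristic} if its maximum
mean discrepancy (MMD) separates probability measures. Mania, Ramdas,
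Wainwright, Jordan and Recht \cite{MRWJR} proved that $K_p$ has both
properties for $p\geq d-1$, and their Fourier analysis excludes degrees
below roughly $d/2$. We ask what happens in between, and \emph{how strongly}
the two properties hold once they do.

\subsection{Examples}
Rankings are the data in surveys, elections and preference learning.
Universality decides whether kernel regression can learn an arbitrary
function of a respondent's ranking, and the smallest eigenvalue of the
kernel decides how large a norm this requires. Being characteristic decides
whether a kernel two-sample test can tell any two populations of
respondents apart.

\subsection{Degrees}
We answer the question for three kinds of data.
\begin{enumerate}
\item\label{pt:all} \textbf{(All rankings)} $K_p$ is universal if and only
if $p\geq d-1$. For $d-1\leq p\leq N$, the smallest eigenvalue of its Gram
matrix is $(\Theta(p/d^2))^{d-1}$.
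\item\label{pt:worst} \textbf{(Arbitrary samples)} To fit all labels on all
sets of $m$ rankings, degree $\min\{\lfloor\log_2m\rfloor,d-1\}$ is
necessary and sufficient. For $m\leq2^{d/2}$, the smallest eigenvalue at
this degree is $d^{-\Theta(\log m)}$ in the worst case.
\item\label{pt:random} \textbf{(Random samples)} If $p^3\log d=o(d)$, then
with high probability $K_p$ fits all labels on
$(1-o(1))\operatorname{rank}K_p$ uniformly random rankings, which is
optimal. For fixed $p$ this number is asymptotic to $d^{2p}/(2^pp!)$.
\end{enumerate}

\begin{rem}
We do not determine the constant inside $\Theta$ in Point (\ref{pt:all}),
and we do not know whether Point (\ref{pt:random}) holds for all degrees.
\end{rem}

\subsection{Related work and contributions}
Polynomials in comparisons have been studied in several communities.
\begin{enumerate}
\item The closest work is \cite{MRWJR}, described above. Kernels that
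compare more than two items at once were introduced by Jiao and Vert
\cite{JV18}. We find their threshold in Corollary \ref{cor:high}.
\item Varchenko and Gelfand \cite{VG} computed the dimensions of the degree
filtration on functions on the chambers of a hyperplane arrangement. For
the braid arrangement these dimensions are the ranks of the $K_p$. The bare
threshold $d-1$ can therefore also be deduced from their theorem. We have
not seen this connection made, and ranks say nothing about the size of
eigenvalues.
\item The Gram matrix of the Mallows kernel with parameter $\nu$ appears in
the study of $q$-deformed Fock spaces. It is nonsingular \cite{BS,Zag}, and
Zagier \cite{Zag} computed its determinant. The lower bound on its smallest
eigenvalue that we know of \cite{Boz} loses a factor per item that is
exponentially small in $1/\nu$. We show that the right factor is of order
$\nu$.
\item Logarithmically many comparisons identify a mixture of rankings, see
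Mao and Wu \cite{MW}. What is new in Point (\ref{pt:worst}) is the
eigenvalue bound. It uses a halving argument in the spirit of Wigderson and
Yehudayoff \cite{WY}.
\item Point (\ref{pt:random}) is the analogue for rankings of a theorem of
Abbe, Shpilka and Wigderson \cite{ASW} on Reed--Muller codes. We follow
their strategy of showing that sets of low rank are small.
\end{enumerate}
Two classic constructions carry the proof of the main result:
\begin{itemize}
\item writing a kernel as the collision probability of a random hash
\cite{Cha}, which gives the lower bound,
\item expanding iterated commutators into words \cite{Reu}, which gives the
upper bound.
\end{itemize}
The two bounds nearly meet when the commutator is balanced.

\section{from comparisons to kernels}

\subsection{Functions and measures}
Let $\Hs_p$ be the span of the products of at most $p$ comparisons.
Expanding the power shows that $K_p(\pi,\sigma)$ is a positive combination
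of the terms $f(\pi)f(\sigma)$, where $f$ runs through all these products.
Hence $\Hs_p$ is the reproducing kernel Hilbert space of $K_p$. The same is
true for $(c+\kappa)^p$ with any $c>0$, so the threshold does not depend on
our normalization.

For a kernel $K$ and a signed measure $\mu$ on $\Rk$ write
\[
K[\mu]=\sum_{\pi,\sigma}\mu(\pi)\mu(\sigma)K(\pi,\sigma),\qquad
\lmin(K)=\min_{\mu\neq0}\frac{K[\mu]}{\|\mu\|_2^2},
\]
with norms taken for the counting measure. The squared MMD of probability
measures $P,Q$ is $K[P-Q]$, and $K$ is universal if and only if
$\lmin(K)>0$. In that case $\lmin(K)^{-1/2}$ is the largest kernel norm of
a function $f$ with $\|f\|_2=1$.

\subsection{Hashed rankings}
\begin{defn}
For a set $G$ of pairs $i<j$, put $h_G(\pi)=(s_{ij}(\pi))_{ij\in G}$. If
$G$ is random, we call
\[
K(\pi,\sigma)=\Prob\big(h_G(\pi)=h_G(\sigma)\big)
\]
the \emph{comparison kernel} of $G$. It is \emph{exchangeable} if
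$\Prob(G=E)$ depends only on $|E|$. In that case we put
\[
\rho=\Prob(G\supset E)\quad\text{for any set $E$ of $d-1$ pairs.}
\]
\end{defn}
Grouping rankings by their hash value gives, for every comparison kernel,
\begin{equation}\label{eq:fibres}
K[\mu]=\E\sum_{F\text{ fibre of }h_G}\mu(F)^2.
\end{equation}

\begin{example}\label{ex:poly}
Let $G$ consist of $p$ pairs drawn uniformly with replacement. One such
pair is ordered alike by $\pi$ and $\sigma$ with probability
$(1+\kappa(\pi,\sigma))/2$, so $K=K_p$. Clearly $\rho=0$ if and only if
$p\leq d-2$. For $d\geq4$ and $d-1\leq p\leq N$,
\begin{equation}\label{eq:rho}
\Big(\frac{p}{e^3N}\Big)^{d-1}\leq\rho\leq\Big(\frac pN\Big)^{d-1}.
\end{equation}
The upper bound is a union bound over the draws that produce the pairs of
$E$. For the lower bound, each pair of $E$ is drawn exactly once with
probability
\[
p(p-1)\cdots(p-d+2)\,N^{-(d-1)}(1-2/d)^{p-d+1}.
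\]
Here the falling factorial is at least $(p/e)^{d-1}$, and
$(1-2/d)^p\geq e^{-4p/d}\geq e^{-2(d-1)}$.
\end{example}

\begin{example}\label{ex:mallows}
Let $G$ contain each pair independently with probability $1-e^{-\nu}$. If
$\pi$ and $\sigma$ order $k$ pairs differently, then
$K(\pi,\sigma)=e^{-\nu k}$. This is the Mallows kernel, and
$\rho=(1-e^{-\nu})^{d-1}$.
\end{example}

\subsection{Some algebra: commutators}
Let $T$ be a full binary tree whose leaves are labelled $1,\ldots,d$ from
left to right, and let $V$ be its set of $d-1$ inner nodes. For
$x\in\{0,1\}^V$, exchange the two subtrees at every node $v$ with $x_v=1$
and read off the leaves. This gives a ranking $\pi_x$. If $i\wedge j$
denotes the lowest common ancestor of $i<j$, then
\begin{equation}\label{eq:cube}
s_{ij}(\pi_x)=(-1)^{x_{i\wedge j}}.
\end{equation}
So the $\pi_x$ are distinct, and \emph{a comparison reads a single bit of
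$x$.} For $W\subset V$ define the signed measure
\[
\beta_W=\sum_{x\in\{0,1\}^W}(-1)^{\sum_vx_v}\,\delta_{\pi_x},
\]
where $x$ is extended by zero outside $W$. As a non-commutative polynomial,
$\beta_V$ is the iterated commutator of the letters bracketed according to
$T$.

\begin{example}
For $d=3$ we get $[[1,2],3]=123-213-312+321$. Under the uniform measures on
$\{123,321\}$ and on $\{213,312\}$ every comparison has mean zero, so
$K_1$ does not separate them.
\end{example}

\section{The threshold for universality}

Our main result says that a single probability governs the bottom of the
spectrum.

\begin{thm}\label{thm:main}
Every exchangeable comparison kernel $K$ satisfies
\[
\rho\leq\lmin(K)\leq\Big(\frac92\Big)^{d-1}\rho
\]
and, with the infimum taken over probability measures on $\Rk$,
\[
\frac{\rho}{d!}\leq\inf_{P\neq Q}\frac{K[P-Q]}{\|P-Q\|_1^2}
\leq\Big(\frac92\Big)^{d-1}\frac{\rho}{d!}.
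\]
\end{thm}

Examples \ref{ex:poly} and \ref{ex:mallows} turn this into explicit bounds.

\begin{cor}
The kernel $K_p$ is universal if and only if it is characteristic, if and
only if $p\geq d-1$. For $d\geq4$ and $d-1\leq p\leq N$,
\[
\frac{p}{e^3N}\leq\lmin(K_p)^{1/(d-1)}\leq\frac{9p}{2N}.
\]
For the Mallows kernel, $\lmin^{1/(d-1)}$ lies between $1-e^{-\nu}$ and
$\frac92(1-e^{-\nu})$.
\end{cor}

Note that
\begin{itemize}
\item at the threshold $p=d-1$ we have $\lmin(K_p)=d^{-d}e^{O(d)}$, where
the $O(d)$ term may have either sign,
\item raising the degree helps only slowly: an eigenvalue bound
$e^{-O(d)}$ requires degree $\Omega(d^2)$.
\end{itemize}
We prove the theorem in three steps.

\subsection{Isolated rankings}
Let $E(\pi)$ be the set of the $d-1$ pairs that are adjacent in $\pi$.

\begin{lem}\label{lem:lower}
For every comparison kernel,
$K[\mu]\geq\sum_\pi\Prob(G\supset E(\pi))\,\mu(\pi)^2$.
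\end{lem}
\begin{proof}
If $G\supset E(\pi)$, then by transitivity $\{\pi\}$ is a fibre of $h_G$.
Keep only these fibres in (\ref{eq:fibres}).
\end{proof}

\subsection{Hashed commutators}
We say that $G$ \emph{hits} $v\in V$ if $v=i\wedge j$ for some $ij\in G$.

\begin{lem}\label{lem:comm}
For every comparison kernel and $W\subset V$,
\[
\frac{K[\beta_W]}{\|\beta_W\|_2^2}=\Prob(G\text{ hits every node of }W).
\]
\end{lem}
\begin{proof}
Fix $G$. By (\ref{eq:cube}), the rankings $\pi_x$ and $\pi_{x'}$ collide if
and only if $x$ and $x'$ agree at all nodes that are hit. If some $v\in W$
is not hit, then flipping $x_v$ preserves fibres and reverses signs, so
every fibre has mass zero. Otherwise the $2^{|W|}$ rankings lie in distinct
fibres, and the sum in (\ref{eq:fibres}) equals
$2^{|W|}=\|\beta_W\|_2^2$.
\end{proof}

\begin{prop}\label{prop:tree}
There is a tree $T$ such that, for every exchangeable comparison kernel,
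\[
\tau:=\Prob(G\text{ hits every node of }V)
\leq\frac{(9/2)^{d-1}}{d^2}\,\rho.
\]
\end{prop}
\begin{proof}
Split the $d$ leaves into $a=\lfloor d/2\rfloor$ and $b=\lceil d/2\rceil$
at the root, and continue recursively. Let $f(d)$ be the number of ways to
choose, for each $v\in V$, one pair with lowest common ancestor $v$. Every
such choice consists of $d-1$ distinct pairs, and $G$ hits all nodes only
if it contains one of the choices. Hence $\tau\leq f(d)\rho$.

We have $f(1)=1$ and $f(d)=ab\,f(a)f(b)$. Moreover $d^2\leq\frac92ab$ for
all $d\geq2$: the ratio $d^2/(ab)$ equals $4$ for even $d$ and
$4d^2/(d^2-1)$ for odd $d$. Induction gives
\[
f(d)\leq ab\,\frac{(9/2)^{d-2}}{a^2b^2}\leq\frac{(9/2)^{d-1}}{d^2}.
\qedhere
\]
\end{proof}

\subsection{Combining relabelled commutators}
One commutator has small support. For the bound in total variation we
spread it over $\Rk$.

\begin{prop}\label{prop:flat}
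For every exchangeable comparison kernel there is a $\mu\neq0$ of total
mass zero with $K[\mu]\leq3\tau\|\mu\|_1^2/d!$.
\end{prop}
\begin{proof}
The symmetric group acts simply transitively on $\Rk$ by relabelling
items, and this action preserves $K$. Take independent uniform signs
$\xi_g$ and put $\mu=\sum_{g\in S_d}\xi_g\,g\beta_V$. Its total mass is
zero, and by Lemma \ref{lem:comm}
\[
\E K[\mu]=d!\,2^{d-1}\tau.
\]
For each $\pi$, the value $Z=\mu(\pi)$ is a sum of exactly $2^{d-1}$
independent signs. Since $\E Z^4\leq3(\E Z^2)^2$, H\"older's inequality
yields $(\E|Z|)^2\geq(\E Z^2)^3/\E Z^4\geq2^{d-1}/3$. Therefore
$\E\|\mu\|_1^2\geq(d!)^22^{d-1}/3$, and
\[
\E\big[K[\mu]-3\tau\|\mu\|_1^2/d!\big]\leq0.
\]
The integrand vanishes when $\mu=0$, and $\mu\neq0$ has positive
probability. So the integrand is at most zero for some $\mu\neq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
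Lemma \ref{lem:lower} gives
$K[\mu]\geq\rho\|\mu\|_2^2\geq\rho\|\mu\|_1^2/d!$, which proves both lower
bounds. The first upper bound follows from Lemma \ref{lem:comm} with $W=V$
and Proposition \ref{prop:tree}. For the second, the measure of Proposition
\ref{prop:flat} is a multiple of a difference $P-Q$ of probability
measures, and $3\tau\leq(9/2)^{d-1}\rho$ because $d^2\geq3$.
\end{proof}

\section{Applications: elicitation, higher order and finite samples}

\subsection{Elicitation}
The failure below the threshold is not specific to kernels.

\begin{cor}
There are probability measures $P,Q$ on $\Rk$ with disjoint supports such
that any procedure which adaptively asks at most $d-2$ comparisons of a
random ranking has the same law of answers under both. Item $1$ is ranked
first with positive probability under $P$ and never under $Q$.
\end{cor}
\begin{proof}
Use the tree of $[\cdots[[1,2],3],\ldots,d]$. Let $P$ and $Q$ be the laws
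of $\pi_x$ for uniform $x$ of even and of odd weight. By (\ref{eq:cube}),
each sequence of answers is an event that depends on at most $d-2$ of the
$d-1$ bits, and any $d-2$ bits are uniform under both laws. Every inner
node is an ancestor of item $1$, so this item comes first only for $x=0$.
\end{proof}

A related impossibility result, for voters who rank a proper subset of the
candidates, is due to Halpern, Hossain and Tucker-Foltz \cite{HHT}.

\subsection{Higher order}
For $2\leq r\leq d$, the order-$r$ kernel of \cite{JV18} is, up to scale,
the fraction of $r$-subsets on which two rankings induce the same order.

\begin{cor}\label{cor:high}
The $p$-th power of the order-$r$ kernel is universal if and only if
$p(r-1)\geq d-1$.
\end{cor}
\begin{proof}
This power is the comparison kernel for which $G$ consists of all pairs
inside $p$ independent uniform $r$-subsets. The pairs among $r$ leaves of a
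binary tree have exactly $r-1$ distinct lowest common ancestors. If
$p(r-1)<d-1$, then $G$ never hits all of $V$, and $K[\beta_V]=0$ by Lemma
\ref{lem:comm}. Otherwise every $E(\pi)$ is covered by $p$ windows of $r$
consecutive items of $\pi$, and Lemma \ref{lem:lower} applies.
\end{proof}

\subsection{Arbitrary samples}
A kernel fits all real labels on a sample if and only if its Gram matrix on
that sample is nonsingular.

\begin{thm}\label{thm:worst}
Let $2\leq m\leq d!$ and $\ell=\lfloor\log_2m\rfloor$.
\begin{enumerate}
\item On any $m$ distinct rankings, the Gram matrix of $K_\ell$ has
smallest eigenvalue at least $d^{-6\ell}$.
\item If $\ell\leq d/2$, this eigenvalue is at most $(d-1)^{-\ell}$ for
some $m$ distinct rankings.
\item If $p<\min\{\ell,d-1\}$, the Gram matrix of $K_p$ is singular on some
$m$ distinct rankings.
\end{enumerate}
\end{thm}

We call a set $\{\pi:i\text{ precedes }j\}$ a \emph{constraint}, and an
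intersection of constraints a \emph{cell}. The set $\Rk$ is the cell with
no constraints.

\begin{lem}\label{lem:cell}
If $\mu$ is supported on fewer than $2^{\ell+1}$ rankings, then for every
cell $A$ there is a cell $B$ with at most $\ell$ constraints such that
$|\mu(B)|\geq(N+1)^{-\ell}|\mu(A)|$.
\end{lem}
\begin{proof}
We use induction on $\ell$. For $\ell=0$ the support has at most one point,
and $B=\Rk$ works. Let $\ell\geq1$. We may assume that
$A=C_1\cap\cdots\cap C_k$ is nonempty, with $k\leq N$ constraints.

If some $C_i$ contains at most half of the support, apply the induction
hypothesis to $\mu1_{C_i}$ and $A$, and intersect the resulting cell with
$C_i$. Otherwise each opposite constraint $C_i^c$ contains less than half
of the support. The cells $A_i=C_1\cap\cdots\cap C_{i-1}\cap C_i^c$ satisfy
\[
\mu(A)=\mu(\Rk)-\sum_{i=1}^k\mu(A_i),
\]
so one of the $k+1$ terms on the right has modulus at least
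$|\mu(A)|/(N+1)$. If it is $\mu(\Rk)$, take $B=\Rk$. If it is $\mu(A_i)$,
apply the hypothesis to $\mu1_{C_i^c}$ and $A_i$, and intersect with
$C_i^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Let $\mu$ be supported on the sample, and choose $\pi$ with
$\mu(\pi)^2\geq\|\mu\|_2^2/m$. Apply Lemma \ref{lem:cell} to the cell
$\{\pi\}$ to get $B$. With probability at least $N^{-\ell}$, the $\ell$
draws that form $G$ include all pairs that define $B$. Then $B$ is a union
of at most $2^\ell$ fibres. By (\ref{eq:fibres}) and Cauchy--Schwarz,
\[
K_\ell[\mu]\geq\frac{\mu(B)^2}{(2N)^{\ell}}
\geq\frac{\|\mu\|_2^2}{(2N)^\ell(N+1)^{2\ell}m}.
\]
Since $2N\leq d^2$, $N+1\leq d^2/2$ and $m\leq4^\ell$, the first claim
follows.

For the other claims, take a sample that contains the support of $\beta_W$
and use Lemma \ref{lem:comm}. If $\ell\leq d/2$, choose a tree with $\ell$
nodes whose children are both leaves, and let $W$ consist of these nodes.
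They are all hit with probability
$\ell!/N^\ell\leq(\ell/N)^\ell\leq(d-1)^{-\ell}$. For the third claim take
any $W$ with $|W|=p+1$; it cannot be hit entirely by $p$ pairs.
\end{proof}

\subsection{Random samples}
Let $\Omega=\prod_{j=2}^d\{0,\ldots,j-1\}$. Write $|z|$ for the number of
nonzero entries of $z\in\Omega$, and put
\[
D_p=\#\{z\in\Omega:|z|\leq p\}.
\]
Then $D_p=\dim\Hs_p=\operatorname{rank}K_p$ by \cite{VG}; Appendix
\ref{app:mono} contains a proof. So no more than $D_p$ rankings can carry
arbitrary labels. For fixed $p$ we have $D_p\sim N^p/p!$. Random rankings
come close to this bound.

\begin{thm}\label{thm:random}
Let $0<\epsilon<1$, $1\leq p\leq d/2$ and $m\leq(1-\epsilon)D_p$. The Gram
matrix of $K_p$ on $m$ independent uniform rankings is singular with
probability at most
\[
\exp\Big(3p\log d-\frac{\epsilon^2d}{64p^2}\Big).
\]
\end{thm}

The proof is in Appendix \ref{app:random}. For instance, degree $2$ can
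fail on eight rankings, yet it fits about $d^4/8$ random ones.

\appendix
\section{A basis adapted to a set of rankings}\label{app:mono}

Put $y_{j,0}=1$. For each $j\geq2$ choose linear combinations
$y_{j,1},\ldots,y_{j,j-1}$ of $s_{1j},\ldots,s_{j-1,j}$ with the following
property:
\begin{itemize}
\item[$(*)$] on any $r+1$ of the $j$ ways to insert item $j$ into a fixed
ranking of $1,\ldots,j-1$, the functions $y_{j,0},\ldots,y_{j,r}$ are
linearly independent.
\end{itemize}
Such a choice exists. As functions of the insertion position, the $s_{ij}$
are the $j-1$ step functions, so together with $1$ they span all functions.
Each of the finitely many conditions in $(*)$ thus asks that a nonzero
polynomial in the coefficients does not vanish. For $z\in\Omega$ put
$y_z=\prod_jy_{j,z_j}\in\Hs_{|z|}$.

We call $M\subset\Omega$ a \emph{down-set} if it is closed under decreasing
entries. The next lemma adapts the construction of Cerlienco and Mureddu
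\cite{CM}.

\begin{lem}\label{lem:down}
For every $S\subset\Rk$ there is a down-set $M(S)$ with $|M(S)|=|S|$ such
that the functions $y_z$, $z\in M(S)$, are linearly independent on $S$.
\end{lem}
\begin{proof}
We use induction on $d$, and show also that $S\subset S'$ implies
$M(S)\subset M(S')$. For $d=1$, both $\Rk$ and $\Omega$ have one element
and the claim is trivial. For $d\geq2$, let $S_r$ be the set of rankings of
$1,\ldots,d-1$ with more than $r$ extensions in $S$, and put
\[
M(S)=\{(z,r):z\in M(S_r)\}.
\]
This is monotone in $S$ and has $\sum_r|S_r|=|S|$ elements. It is a
down-set because $S_0\supset S_1\supset\cdots$.

Suppose that $\sum_rg_ry_{d,r}$ vanishes on $S$, where $g_r$ is a
combination of the $y_z$ with $z\in M(S_r)$. Let $r$ be the largest index
for which $g_r$ has a nonzero coefficient. Every ranking in $S_r$ has at
least $r+1$ extensions in $S$, so $(*)$ forces $g_r$ to vanish on $S_r$.
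This contradicts the induction hypothesis.
\end{proof}

\begin{cor}[\cite{VG}]
$\dim\Hs_p=D_p$.
\end{cor}
\begin{proof}
Lemma \ref{lem:down} with $S=\Rk$ gives $\dim\Hs_p\geq D_p$. Conversely,
$s_{ij}^2=1$, and transitivity gives for $i<j<k$
\[
s_{ik}s_{jk}=1+s_{ij}s_{jk}-s_{ij}s_{ik}.
\]
Applied to a product, neither identity increases the number of factors, and
both decrease the sum of the larger indices of the factors. Hence $\Hs_p$
is spanned by the products of at most $p$ comparisons whose larger indices
are distinct. There are $D_p$ of them.
\end{proof}

\section{Sets of low rank are small}\label{app:random}

\begin{lem}\label{lem:small}
Let $1\leq p\leq d/2$ and $0<\epsilon<1$. If a down-set $M$ omits more than
$\epsilon D_p$ of the vectors with $|z|\leq p$, then
\[
\frac{|M|}{d!}\leq\exp\Big(\frac{\epsilon p}{2}
-\frac{\epsilon^2d}{64p^2}\Big).
\]
\end{lem}
\begin{proof}
Let $n_k$ be the number of $z$ with $|z|=k$. A vector with $k-1$ nonzero
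entries has $d-k$ zeros, so there are at least $1+\cdots+(d-k)$ ways to
make one more entry nonzero. Thus $kn_k\geq n_{k-1}d^2/8$ for
$k\leq d/2$, and $D_{p-1}\leq8pD_p/d^2$. It follows that, for each $j$,
\begin{equation}\label{eq:coord}
\#\{z:|z|\leq p,\ z_j\neq0\}\leq dD_{p-1}\leq\frac{8p}{d}D_p.
\end{equation}

We may assume $0\in M$, as otherwise $M$ is empty. Call a set $I$ of at
most $p$ indices \emph{bad} if $M$ omits at least a fraction $\epsilon/2$
of the vectors with support $I$. Bad sets are nonempty, and more than
$\epsilon D_p/2$ vectors have bad support. Take a maximal family
$I_1,\ldots,I_t$ of disjoint bad sets. Every bad set meets their union, so
(\ref{eq:coord}) gives $tp\cdot8p/d\geq\epsilon/2$, that is,
$t\geq\epsilon d/(16p^2)$.

At least $t-2p$ of the sets $I_k$ contain only indices larger than $2p$.
Let $z$ be uniform on $\Omega$. On such an $I_k$, the vector $z$ has no
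zero with probability at least $1/2$. So with probability at least
$\epsilon/4$, the vector that equals $z$ on $I_k$ and $0$ elsewhere lies
outside $M$. In that case $z\notin M$, since $M$ is a down-set. These
events are independent, hence
$\Prob(z\in M)\leq\exp(-\epsilon(t-2p)/4)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
The Gram matrix is nonsingular if and only if the evaluations at the sample
points are linearly independent functionals on $\Hs_p$. Condition on the
first $i<m$ points, and let $S$ be the set of rankings whose evaluation
lies in the span of theirs. The restriction of $\Hs_p$ to $S$ has dimension
at most $i<(1-\epsilon)D_p$. By Lemma \ref{lem:down}, the down-set $M(S)$
therefore omits more than $\epsilon D_p$ vectors with $|z|\leq p$. Lemma
\ref{lem:small} bounds the probability $|S|/d!=|M(S)|/d!$ that the next
point falls in $S$. Sum over $i$, and use $m\leq(N+1)^p\leq d^{2p}$ and
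$e^{\epsilon p/2}\leq d^p$.
\end{proof}

\end{document}
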